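# The Exact Measurement Limit of Joint Sparse Support Recovery at Fixed Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the recovery of the common support of $r$ jointly $k$-sparse Gaussian vectors of length $n$ from $m$ measurements each, with $r$ fixed and $n$ proportional to $k$. The usual benchmark is the "$k+1$" bound. We show that its role changes at rank three. For $r\le2$ and a Gaussian sensing matrix, every decoder fails when $m\le k$, and every decoder needs an exponentially large signal-to-noise ratio (SNR) when $m=k+1$. For $r\ge3$ and $m=k-a\,k^{1-2/r}/\log k$, no sensing matrix and no decoder can have limiting success probability above $\exp(-a^{r/2}/\Gamma(1+r/2))$. A Gaussian matrix and a polynomial-time algorithm attain this probability under a scalar condition on $r$ and $n/k$. The condition holds for $r=3$ if $n/k$ is near one, for $r=8$ if $n\le2k$, and for $r=O(1+\log(n/k))$ in general. For Gaussian matrices the algorithm remains optimal in noise, and the critical SNR at $m=k+1$ has order $k^{4/r}\log^2k$.

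## I. Introduction

Compressive sensing reconstructs a sparse signal from fewer linear measurements than unknowns. Its central task is to locate the support. This task becomes easier when several signal vectors share one support, and the question here is how much a bounded number of such vectors can help.

### A. Multiple measurement vector problem

In the multiple measurement vector (MMV) problem one observes a possibly noisy copy of $\Phi X$. The $m\times n$ matrix $\Phi$ is known. The $n\times l$ matrix $X$ has $k$ nonzero rows and rank $r$. Recovering every such $X$ requires $m\ge2k-r+1$ [2].

### B. "$k+1$" bound

For almost every $X$, $\ell_0$ minimization succeeds in the noiseless case with $m=k+1$, whatever the rank [3, Theorem 2.16]. It fails for a generic $\Phi$ when $m\le k$, because any $k$ columns then explain the data. Kim and Chung [1] named this the "$k+1$" bound. They closed their paper by asking whether a tractable method can work with $(m,l)$ near $(k+1,1)$.

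### C. Tractable schemes near the "$k+1$" bound

MUSIC attains the bound when $r=k$ [4]. Rank-aware pursuits and augmented versions of MUSIC [1], [2], [5], [6] address smaller ranks. For Gaussian matrices, Blanchard and Davies [7] proved that order $k(1+r^{-1}\log n)$ measurements suffice. Kim et al. [8] showed that the threshold of approximate message passing (AMP) approaches $m/k=1$ as $r\to\infty$.

At fixed $r$, the mean squared error has been studied by state evolution and the replica method [9], [10]. Hannak et al. [10] observed numerically that the first-order phase transition of AMP disappears for large fixed $r$ at a fixed noise level. They asked what happens as the noise vanishes.

### D. Comparison to other results

Spatially coupled matrices allow accurate estimation from $k+o(n)$ measurements [11]. Such first-order results do not distinguish $k+1$ from $k\pm o(k)$, or exact support recovery from recovery with $o(k)$ errors.

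Correlation-based methods identify supports with $m<k$ when the number of measurement vectors grows [12]–[14]. With an independent matrix for each vector and $\log^2k\le m<k/2$, order $(k/m)^2\log n$ vectors are necessary and sufficient [15].

### E. Contributions

The results below are for Gaussian signal rows and $n/k\to1+\kappa$.

- **A converse for all sensing matrices.** For $r\ge3$, no matrix saves more than order $k^{1-2/r}/\log k$ measurements below $k$. Theorem VI.1 bounds the success probability throughout this window.
- **A matching polynomial-time algorithm.** For admissible $(r,\kappa)$, Capon Thresholding Pursuit (CTP) attains that bound exactly with a Gaussian matrix (Theorem VII.1). Neither matrix design nor unlimited computation improves its limiting success probability in the noiseless case.
- **The exact noise limit at the "$k+1$" bound.** For Gaussian matrices and admissible $(r,\kappa)$, Corollary VII.3 gives the optimal limiting success probability as a function of the SNR.
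- **Rank three is critical.** For Gaussian matrices, no decoder tolerates more than exponentially small noise at $(m,l)=(k+1,1)$ or $(k+1,2)$, however small $\kappa>0$ is (Theorem VI.2).

Several tools are borrowed. The effective noise level solves the Tse–Hanly equation [16]. The selection statistic is Capon's estimate [17], which is also iterated in [18]. The refinement analysis follows the restricted isometry approach to greedy pursuit [19]. Refining a rough estimate to reach an exact recovery threshold is familiar from community detection [20]; see also [21] for MIMO detection. The converses use a change of measure in the spirit of [22].

### F. Organization of this paper

Sections II–IV give the notation, model and definitions. Section V describes CTP. Section VI states the converses and Section VII the matching guarantee. Sections VIII and IX discuss the results. Proofs are in the appendices.

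## II. Notation

Let $[n]=\{1,\dots,n\}$, and let $\triangle$ denote symmetric difference. The columns of $\Phi$ are $\phi_j$ and the rows of $X$ are $x_j$. The corresponding submatrices indexed by $D$ are $\Phi_D$ and $X^D$. The symbols $\|\cdot\|$, $\|\cdot\|_F$, $\dagger$ and $\mathcal R$ denote the Euclidean or spectral norm, the Frobenius norm, the pseudoinverse and the range. For $T\subseteq[n]$ and $\lambda\ge0$, put
$$M_T(\lambda)=\lambda I_m+\Phi_T\Phi_T^\top .$$
Logarithms are natural, and $\log^+=\max(\log,0)$. The letter $C$ denotes positive constants that depend only on $r$. "With high probability" means with probability tending to one.

## III. Formulation: MMV problem

The observation is
$$Y=\Phi X+\sigma W\in\mathbb R^{m\times r}.$$
The support $\Omega$ of $X$ is a uniform $k$-subset of $[n]$. The entries of $X^\Omega$ and $W$ are independent $N(0,1)$ variables, and $\Phi$ is independent of $(X,W)$. We call $\Phi$ *Gaussian* if its entries are independent $N(0,1)$ variables. In that case $\mathrm{SNR}=k/\sigma^2$.

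A decoder knows $(Y,\Phi,k,\sigma)$ and returns a set $\hat\Omega$. Its success probability is $\mathbb P_s=\mathbb P(\hat\Omega=\Omega)$. Throughout, $r$ is fixed and
$$k\to\infty,\qquad n/k\to1+\kappa,\qquad 0<\kappa<\infty .$$
Both $m$ and $\sigma$ may depend on $k$. Correlated measurement vectors, including the case $l>r$, are treated in Section VIII-B.

## IV. Some definitions and their properties

### A. Effective noise level

**Definition IV.1.** For $\tau\ge0$, let
$$R(\tau)=m-\frac{k}{1+\tau},\qquad \lambda(\tau)=\tau R(\tau).$$
The *effective noise level* $\tau_*$ is the largest nonnegative solution of $\lambda(\tau)=\sigma^2$.

If $\sigma=0$, then $\tau_*=\max(k-m,0)/m$. Since $R$ is increasing and $R(\tau_*)\ge0$,
$$\lambda(\tau)\ge\sigma^2\quad(\tau\ge\tau_*),\qquad R(\tau)\ge\frac{k(\tau-\tau_*)}4\quad(\tau_*\le\tau\le1).\tag{1}$$

### B. Limit law

Define
$$P_r(a)=\exp\left(-\frac{a^{r/2}}{\Gamma(1+r/2)}\right),\qquad a\in[0,\infty].$$
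This function arises from the elementary bounds
$$e^{-u/2}\frac{(u/2)^{r/2}}{\Gamma(1+r/2)}\le\mathbb P(\chi_r^2\le u)\le\frac{(u/2)^{r/2}}{\Gamma(1+r/2)}.\tag{2}$$

### C. Admissibility

**Definition IV.2.** The pair $(r,\kappa)$ is *admissible* if $r\ge3$ and $\mathcal E(v)<v^2$ for all $v\in(0,1]$, where
$$\mathcal E(v)=\mathbb E\left[\Big(1+\kappa^{-1}(1+1/v)^{-r/2}e^{\chi^2_{r+2}/(2v)}\Big)^{-1}\right].$$

**Proposition IV.3.** Each of the following implies admissibility.

(a) $r\ge3+12\log^+(600\kappa)$.

(b) $r\ge8$ and $\kappa\le1$.

*Proof.* See Appendix E. ∎

## V. Algorithm description

### A. Rough estimation

The first stage is standard Bayesian AMP [8], [10]. Let
$$f_v(u)=\frac{u}{1+v}\left[1+\kappa(1+1/v)^{r/2}e^{-\|u\|^2/(2v(1+v))}\right]^{-1},$$
$$v_0=1,\qquad v_{t+1}=\frac{v_t+\mathcal E(v_t)}{1+v_t}.$$
Start from $X^{(0)}=0$, omit the last term of $V^{(t)}$ at $t=0$, and iterate
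$$V^{(t)}=\frac{Y-\Phi X^{(t)}}{\sqrt m}+V^{(t-1)}B_{t-1},\qquad X^{(t+1)}=f_{v_t}\Big(X^{(t)}+\frac{\Phi^\top V^{(t)}}{\sqrt m}\Big).\tag{3}$$
Here $f_{v_t}$ acts on each row, and $B_t$ is $1/m$ times the sum of its Jacobians at the $n$ rows of its argument.

### B. Refinement of the support

Given a tentative support $T$, estimate row $j$ by
$$z_j(T,\tau)=\frac{\phi_j^\top M_T(\lambda(\tau))^{-1}Y}{\phi_j^\top M_T(\lambda(\tau))^{-1}\phi_j}.$$
The same formula is used whether or not $j\in T$, so each round can both add and delete indices. A parameter $d$ bounds the current number of errors. Define
$$L_d=\log(en/d),\qquad\theta_d=10^{-3}(d/k)^{2/r},\qquad\tau_d=\theta_d/L_d^2 .$$

**Algorithm 1: CTP$(\alpha,t_0)$**

1. Compute $X^{(t_0)}$ by (3).
2. Set $T\leftarrow\{j:\|x_j^{(t_0)}\|^2>\theta_{\alpha k}\}$ and $d\leftarrow\alpha k/2$.
3. While $d>(\log k)^r$, set $T\leftarrow\{j:\|z_j(T,\tau_d)\|^2>\theta_d\}$ and then $d\leftarrow d/2$.
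4. Set $\bar\tau=\tau_*+k^{-2/r}/\log^2k$ and return
$$\hat\Omega=\big\{j:\|z_j(T,\bar\tau)\|>(\sqrt{2\log n}+2)\sqrt{\bar\tau}\big\}.$$

For fixed $\alpha$ and $t_0$, CTP takes $O(n^3\log k)$ operations when $m=O(n)$.

## VI. Limits for ideal decoders

**Theorem VI.1.** The following statements hold for every sequence of decoders.

(a) Let $r\ge3$, and let $\Phi$ and $\sigma$ be arbitrary. If $(k-m)k^{2/r-1}\log k\to a\in[0,\infty]$, then $\limsup\mathbb P_s\le P_r(a)$.

(b) Let $r\ge3$, and let $\Phi$ be Gaussian. If $\tau_*k^{2/r}\log k\to a\in[0,\infty]$, then $\limsup\mathbb P_s\le P_r(a)$.

(c) Let $r\le2$, and let $\Phi$ and $\sigma$ be arbitrary. If $k-m\to\infty$, then $\mathbb P_s\to0$.

*Proof.* See Appendix A. ∎

Let $h(\kappa)=(1+\kappa)\log(1+\kappa)-\kappa\log\kappa$, which is the limit of $k^{-1}\log\binom nk$.

**Theorem VI.2.** Let $\Phi$ be Gaussian, and suppose that $r\le2$ or $r<2h(\kappa)$. There is $c=c(r,\kappa)>0$ such that every decoder has $\mathbb P_s\to0$ in both of the following cases.

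(a) $m\le k$, even with $\sigma=0$.

(b) $m=k+1$ and $\sigma^2\ge e^{-ck}$.

*Proof.* See Appendix B. ∎

## VII. Performance guarantee

### A. Main result

**Theorem VII.1.** Let $(r,\kappa)$ be admissible. There are constants $\alpha$ and $t_0$, depending only on $(r,\kappa)$, with the following property. If $\Phi$ is Gaussian, $m/k\to1$, and
$$\tau_*k^{2/r}\log k\to a\in[0,\infty),$$
then the success probabilities of CTP$(\alpha,t_0)$ and of the optimal decoder both converge to $P_r(a)$.

*Proof.* See Appendix C. ∎

### B. Noiseless case

**Corollary VII.2.** Let $(r,\kappa)$ be admissible, $\sigma=0$, and $0<\epsilon<1$. Let $m^*$ be the least $m$ for which some sensing matrix and some decoder have $\mathbb P_s\ge1-\epsilon$. Then
$$m^*=k-(1+o(1))\left[\Gamma\Big(1+\frac r2\Big)\log\frac1{1-\epsilon}\right]^{2/r}\frac{k^{1-2/r}}{\log k}.$$
A Gaussian matrix with CTP attains this expansion.

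*Proof.* For $m<k$ we have $\tau_*=(k-m)/m$. Apply Theorem VII.1 just below the solution $a$ of $P_r(a)=1-\epsilon$, and Theorem VI.1(a) just above it. ∎

**Remark.** For $m<k$ it is the support that is recovered exactly, and the decoder uses the signal distribution. There is therefore no conflict with the failure of $\ell_0$ minimization. For $m\in\{k,k+1\}$, least squares on $\hat\Omega$ also returns $X$ exactly with high probability.

### C. Noisy case at the "$k+1$" bound

**Corollary VII.3.** Let $(r,\kappa)$ be admissible, $\Phi$ Gaussian, and $m=k+1$. If
$$k^{2/r}\log k\,/\sqrt{\mathrm{SNR}}\to a\in[0,\infty],$$
then the optimal success probability converges to $P_r(a)$. CTP attains it when $a<\infty$.

*Proof.* For fixed $b>0$ and $\tau=bk^{-2/r}/\log k$, we have $\lambda(\tau)=(1+o(1))k\tau^2$. Since $\lambda$ is increasing, $\tau_*k^{2/r}\log k\to a$. Apply Theorems VI.1(b) and VII.1. ∎

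**Remark.** By Theorem VI.2 and Proposition IV.3, the least rank at which Gaussian matrices reach the "$k+1$" bound with polynomial SNR has order $1+\log(1+\kappa)$. It is exactly three for $\kappa\le1/600$.

## VIII. Discussion

### A. Why rank three is critical

The following heuristic underlies the proofs. If $d$ indices are uncertain in a nearly square system, each row is estimated with variance about $d/k$. By (2), about $k(d/k)^{r/2}$ true rows are too short to be told apart from zero. For small $d/k$, this is much less than $d$ exactly when $r>2$. Refinement then continues until the shortest true row meets the largest false estimate. That last comparison gives $P_r(a)$.

### B. Unknown correlation between measurement vectors

Suppose that $\sigma=0$ and the decoder sees $YB$, for an unknown $r\times l$ matrix $B$ of rank $r$. Then only $\mathcal R(Y)$ is available, and the signal subspace is uniformly distributed as in the simulations of [1]. The noiseless results still hold.

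Indeed, $Y^\top Y/(km)=I+O_P(k^{-1/2})$. Hence $\sqrt{km}$ times an orthonormal basis of $\mathcal R(Y)$ equals $Y(I+O_P(k^{-1/2}))$, up to an orthogonal right factor. The output of CTP does not depend on that factor.

The remaining perturbation changes $X^{(t_0)}$ by $o_P(\sqrt k)$ in Frobenius norm, because $\|\Phi\|/\sqrt m=O_P(1)$ and each $f_v$ has bounded first and second derivatives. It multiplies each $\|z_j\|$ by $1+O_P(k^{-1/2})$. The margins in Lemma D.4 and Appendix C absorb both changes.

### C. What remains open

The results are asymptotic, concern real Gaussian signals, and use unoptimized algorithm constants. They do not settle inadmissible pairs with $r\ge\max\{3,2h(\kappa)\}$. Theorem VI.2 also leaves open an efficient but exponentially noise-sensitive decoder at $(k+1,1)$.

## IX. Conclusion

For Gaussian matrices and ranks one and two, the "$k+1$" bound is exact and can be reached only at exponentially small noise. From rank three on, and for admissible aspect ratios, the limit for support recovery lies below $k$ by an explicit multiple of $k^{1-2/r}/\log k$. That limit holds over all sensing matrices and is attained in polynomial time.

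## Appendix A: Proof of Theorem VI.1

For $I\subseteq[n]$, let $p_I$ be the law of an $m\times r$ matrix with independent $N(0,M_I(\sigma^2))$ columns. Given $\Phi$ and $\Omega=S$, the law of $Y$ is $p_S$.

**Step 1: deleting one index.** Fix $\Phi$, a $k$-set $S$ and $i\in S$. Write $M=M_{S\setminus\{i\}}(\sigma^2)$. Let $s_i=\phi_i^\top M^\dagger\phi_i$ if $\phi_i\in\mathcal R(M)$, and $s_i=\infty$ otherwise. Put
$$w_i=\frac1{1+s_i}=1-\phi_i^\top M_S(\sigma^2)^\dagger\phi_i .$$
Taking a trace gives, for every matrix $\Phi$,
$$Q(S):=\sum_{i\in S}w_i\ge k-m.\tag{4}$$
If $s_i<\infty$, the density of $p_{S\setminus\{i\}}$ with respect to $p_S$ is
$$\ell_i=(1+s_i)^{r/2}\exp\Big(-\frac{\|\phi_i^\top M^\dagger Y\|^2}{2(1+s_i)}\Big)\ge w_i^{-r/2}e^{-\|\sqrt{s_i}\,x_i+\zeta_i\|^2/2}.\tag{5}$$
Here $\zeta_i=s_i^{-1/2}\phi_i^\top M^\dagger(Y-\phi_ix_i)$. Given $\Omega=S$, it is $N(0,I_r)$ and independent of $x_i$. If $s_i=0$, take $\zeta_i=0$ instead.

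Let $\mathcal L=\sum_{i:s_i<\infty}\ell_i$. Lemma D.1 with $q=1$ and $\nu_I=p_I$ gives, for every $A>0$,
$$\mathbb P_s\le\mathbb P(\mathcal L<A)+\frac{k}{A(n-k)}.\tag{6}$$

**Step 2: a bound in terms of $Q$.** Let $r\ge3$, $0<b<\infty$ and $g=bk^{1-2/r}/\log k$. We show that
$$\mathbb P(Q(\Omega)\ge g)\to1\quad\Longrightarrow\quad\limsup\mathbb P_s\le P_r(b).\tag{7}$$
Put $\beta=b^{r/2}/\Gamma(1+r/2)$. Fix $\eta\in(0,1/2)$ and a sufficiently small $w_0\in(0,e^{-4})$, and set $A=w_0^{-\eta r/2}$. Condition on $\Phi$ and on $\Omega=S$ with $Q(S)\ge g$. Let $H=\{i\in S:w_i>w_0\}$.

*Case $|H|\ge\sqrt g$.* The average of $\|\sqrt{s_i}x_i+\zeta_i\|^2$ over $H$ has expectation at most $r/w_0$. By (5), convexity of the exponential and Markov's inequality,
$$\mathcal L\ge\sqrt g\,e^{-r/(2\eta w_0)}$$
with probability at least $1-\eta$. This exceeds $A$ for large $k$.

*Case $|H|<\sqrt g$.* For each $i$ with $0<w_i\le w_0$, put $u_i=r\log(1/w_i)$ and
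$$F_i=\{\|x_i\|\le(1-2\eta)\sqrt{w_iu_i}\},\qquad F_i'=\{\|\zeta_i\|\le\eta\sqrt{u_i}\}.$$
Since $s_i\le1/w_i$, (5) gives $\ell_i\ge e^{\eta u_i/2}\ge A$ on $F_i\cap F_i'$. By (2), for small $w_0$,
$$\mathbb P(F_i)\ge(1-2\eta)^{r+1}\psi(w_i),\qquad\psi(w)=\frac{\big(\frac r2w\log(1/w)\big)^{r/2}}{\Gamma(1+r/2)}.$$
The function $\psi$ is increasing and convex on $[0,e^{-4}]$. Indeed, with $y=\log(1/w)\ge4$, the sign of $\psi''$ is that of $(r/2-1)(y-1)^2-y>0$.

The weights outside $H$ sum to at least $g-\sqrt g$. Pad them with zeros to obtain $k$ numbers. Jensen's inequality gives
$$\sum_{i\in S\setminus H}\psi(w_i)\ge k\,\psi\Big(\frac{g-\sqrt g}k\Big)\longrightarrow\beta.\tag{8}$$
Choose a subfamily of the $F_i$ whose probabilities sum to a number between $(1-2\eta)^{r+1}\beta-o(1)$ and $\beta+1$.

The events $F_i$ are independent. Each $F_i'$ is independent of $F_i$ and, by Markov's inequality, fails with probability at most $1/(\eta^2\log(1/w_0))$. Therefore
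$$\mathbb P(\mathcal L<A\mid\Phi,\Omega=S)\le e^{-(1-2\eta)^{r+1}\beta+o(1)}+\frac{\beta+1}{\eta^2\log(1/w_0)}.$$

The estimates in both cases are uniform in $\Phi$ and $S$. Insert them in (6), and let $k\to\infty$, then $w_0\to0$, then $\eta\to0$. This proves (7).

**Step 3: conclusion.** Parts (a) and (b) are trivial for $a=0$, so let $a>0$. Part (a) follows from (4) and (7) by letting $b\uparrow a$.

For (b), suppose first that $R(\tau_*)\ge\log^2k$. Lemma D.2 with $\tau=\tau_*$ and $d=1$ gives $s_i=(1+o(1))/\tau_*$ for all $i\in\Omega$, with high probability. If instead $R(\tau_*)<\log^2k$, then (4) gives
$$Q(\Omega)\ge\frac{k\tau_*}{1+\tau_*}-\log^2k.$$
In either case $Q(\Omega)\ge(1-o(1))k\tau_*/(1+\tau_*)$ with high probability. Thus (7) applies to every $b<a$.

For (c), repeat Step 2 with $g=k-m$. When $r\le2$, we have $\psi(w)\ge w$ on $[0,e^{-4}]$. The sum in (8) is then at least $g-\sqrt g\to\infty$, so $\beta$ may be any positive number. ∎

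## Appendix B: Proof of Theorem VI.2

A decoder can discard rows and add noise. It therefore suffices to treat $(m,\sigma^2)=(k,0)$ and $(m,\sigma^2)=(k+1,e^{-ck})$.

Let $\mu_1,\dots,\mu_k$ be the eigenvalues of $\Phi_\Omega^\top\Phi_\Omega$. Their product is distributed as a product of independent variables $\chi^2_m,\dots,\chi^2_{m-k+1}$. Hence
$$\sum_j\log(\mu_j/k)=-k+o_P(k),\qquad\log\det M_\Omega(\sigma^2)\ge\sum_j\log\mu_j-ck.\tag{9}$$
Moreover, the following trace has the $\chi^2_{mr}$ law:
$$\operatorname{tr}\big(Y^\top M_\Omega(\sigma^2)^{-1}Y\big)=kr+o_P(k).\tag{10}$$

**Case $r<2h(\kappa)$.** Choose $c$ with $r(1+2c)<2h(\kappa)$. In Lemma D.1 take $q=k$, and let $\nu_\emptyset$ have independent $N(0,k)$ entries. Since $\|Y\|_F^2/k=kr+o_P(k)$, (9) and (10) give
$$2\log\mathcal L\ge-r(1+c)k-o_P(k).$$
The lemma with $A=e^{-r(1+2c)k/2}$ yields $\mathbb P_s\to0$.

**Case $r\le2$.** Fix a small $\varepsilon>0$. Put $c=\varepsilon$, $q=\lfloor\varepsilon k\rfloor$ and $\lambda=\lambda(\varepsilon)$. For large $k$,
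$$\varepsilon^2k/(1+\varepsilon)\le\lambda\le2\varepsilon^2k.$$
For each $(k-q)$-set $I$, let $\nu_I$ have independent $N(0,M_I(\lambda))$ columns.

We bound one term of $\mathcal L$. Let $J$ index the $q$ shortest rows of $X^\Omega$, let $I=\Omega\setminus J$, and write $M=M_I(\lambda)$. Then
$$2\log\mathcal L\ge r\log\frac{\det M_\Omega(\sigma^2)}{\det M}+\operatorname{tr}\big(Y^\top M_\Omega(\sigma^2)^{-1}Y\big)-\operatorname{tr}(Y^\top M^{-1}Y).\tag{11}$$
All estimates below hold with high probability.

*Determinants.* Apply Lemma D.2 with $\tau=\varepsilon$ and $d=1$. It gives $G_{\{i\}}\ge1/(2\varepsilon)$ for every $i\in\Omega$. Add the columns of $J$ to $I$ one at a time. Each addition multiplies the determinant by at least $1+G_{\{i\}}$, so
$$\log\det M_\Omega(\lambda)-\log\det M\ge q\log\frac1{2\varepsilon}.$$

The empirical law of $\mu_j/k$ converges to the density $\sqrt{4-x}/(2\pi\sqrt x)$ on $(0,4)$ [23]. This density is at most $1/(\pi\sqrt x)$, and its logarithmic moment is $-1$. Apply the convergence to $\log(x+2\varepsilon^2)$ and use (9). This gives
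$$\frac1k\log\frac{\det M_\Omega(\lambda)}{\det M_\Omega(\sigma^2)}\le c+\int_0^\infty\frac{\log(1+2\varepsilon^2/x)}{\pi\sqrt x}\,dx+o_P(1)\le4\varepsilon,$$
because the integral equals $2\sqrt2\,\varepsilon$.

*Quadratic form.* Lemma D.2 and the rank bound (15) give
$$\operatorname{tr}M^{-1}\le2/\varepsilon+q/\lambda\le4/\varepsilon.$$
Since $r\le2$, we have $\mathbb P(\chi_r^2\le4\varepsilon)\ge1-e^{-2\varepsilon}>\varepsilon$. Hence all rows in $J$ have squared norm at most $4\varepsilon$, and
$$\omega:=\|X^J\|_F^2+r\sigma^2\le5\varepsilon^2k.$$

Write $Y=\Phi_IX^I+V$. Given $X$ and $\Phi_I$, the rows of $V$ are independent centered Gaussian vectors with a common covariance of trace $\omega$. Expand $\operatorname{tr}(Y^\top M^{-1}Y)$ into three terms.

- The term without $V$ is at most $\|X\|_F^2=kr+o_P(k)$, since $\Phi_I^\top M^{-1}\Phi_I\preceq I_{k-q}$.
- The cross term has conditional mean zero and variance at most $4\omega\|X\|_F^2/\lambda=O(k)$.
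- The term $\operatorname{tr}(V^\top M^{-1}V)$ has conditional mean $\omega\operatorname{tr}M^{-1}\le20\varepsilon k$ and variance at most $2\omega^2\operatorname{tr}M^{-2}=O(k)$.

Thus $\operatorname{tr}(Y^\top M^{-1}Y)\le kr+21\varepsilon k$.

Substituting these bounds and (10) in (11) gives
$$\log\mathcal L\ge\frac{\varepsilon k}2\big(\log(1/\varepsilon)-C\big).$$
On the other hand,
$$\binom n{k-q}\Big/\binom nk\le\Big(\frac k{n-k}\Big)^q=e^{\varepsilon k\log(1/\kappa)+o(k)}.$$
Choose $\varepsilon$ so that $\log(1/\varepsilon)-C>2\log(1/\kappa)+2$. Lemma D.1 then gives $\mathbb P_s\to0$. ∎

## Appendix C: Proof of Theorem VII.1

By Theorem VI.1(b), it suffices to prove $\liminf\mathbb P_s\ge P_r(a)$ for CTP. Call a set $T$ *$d$-accurate* if
$$|T\triangle\Omega|\le d\qquad\text{and}\qquad\|X^{\Omega\setminus T}\|_F^2\le d\theta_d.$$

**Step 1: choice of $\alpha$.** Consider the values $d=\alpha k2^{-t}$ that exceed $(\log k)^r$. For these, $\tau_d$ is at least a positive constant times $k^{-2/r}$, whereas $\tau_*=O(k^{-2/r}/\log k)$. Hence $\tau_d\ge2\tau_*$ for large $k$, and (1) gives
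$$\frac{dL_d}{R(\tau_d)}\le8000\,(d/k)^{1-2/r}L_d^3.\tag{12}$$
Because $r\ge3$ and $n/k$ is bounded, a small $\alpha$ makes both (12) and $1/L_d$ arbitrarily small, uniformly in these $d$. In particular, Lemma D.2 applies to each pair $(\tau_d,d)$.

By (2), the expected number of $j\in\Omega$ with $\|x_j\|^2\le9\theta_d$ is at most $d/1000$. By the Chernoff bound, this number exceeds $d/100$ with probability at most $e^{-d/100}$.

The failure probabilities $4e^{-dL_d}+e^{-d/100}$ sum to $o(1)$ over the chosen $d$. We work outside these failure events.

**Step 2: initialization.** By Proposition E.1, there is a fixed $t_0$ such that, with high probability,
$$\|X^{(t_0)}-X\|_F^2\le\alpha k\,\theta_{\alpha k}/100.$$
By Lemma D.4, line 2 of Algorithm 1 produces an $(\alpha k/2)$-accurate set.

**Step 3: refinement.** Let $T$ be $d$-accurate, and let $B$ be any set with $|B|\le d$. Apply Lemmas D.2 and D.3 with $D=B\cup(T\triangle\Omega)$. They give numbers $c_j\in[1/2,3/2]$ such that
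$$\sum_{j\in B}\|c_jz_j(T,\tau_d)-x_j\|^2\le C(\tau_ddL_d+\delta^2d\theta_d)=Cd\theta_d\Big(\frac1{L_d}+\delta^2\Big).$$
By Step 1, this is at most $d\theta_d/100$ for small $\alpha$. Lemma D.4 shows that the next set is $(d/2)$-accurate.

These lemmas hold simultaneously for all sets, so the dependence of $T$ on the data causes no difficulty. By induction, the loop ends with a $(\log k)^r$-accurate set $T$.

**Step 4: comparison with an oracle.** Take $d=(\log k)^r$ and $\tau=\bar\tau$. By (1), $R(\bar\tau)\ge k^{1/3}/(4\log^2k)$. Lemma D.2 therefore applies with $\delta\le k^{-1/6}(\log k)^{O(1)}$. We also have
$$\|X^{\Omega\setminus T}\|_F^2+\bar\tau dL_d\le\bar\tau(\log k)^{O(1)}.$$
For each $j$, apply Lemma D.3 once to $T$ and once to $\Omega$, both times with $D=\{j\}\cup(T\triangle\Omega)$. Uniformly in $j$,
$$\|z_j(T,\bar\tau)\|=\big(1+O(k^{-1/7})\big)\|z_j(\Omega,\bar\tau)\|+O\big(k^{-1/7}\sqrt{\bar\tau}\big).\tag{13}$$
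Identity (17) with $D=\{j\}$ gives
$$z_j(\Omega,\bar\tau)=x_j+G_{\{j\}}^{-1/2}\zeta_j,\qquad G_{\{j\}}^{-1/2}=\big(1+O(k^{-1/7})\big)\sqrt{\bar\tau},\tag{14}$$
where $\zeta_j=G_{\{j\}}^{-1/2}N_{\{j\}}$. Given $(\Phi,\Omega)$, the vector $\zeta_j$ is centered Gaussian with covariance at most $I_r$, and it is independent of $x_j$.

**Step 5: the last threshold.** Put $b=\sqrt{2\log n}$. Since
$$\mathbb P(\chi_r^2>(b+1)^2)=O(b^{r-2}e^{-b}/n)=o(1/n),$$
all $\|\zeta_j\|$ are at most $b+1$ with high probability. By (13) and (14), line 4 then rejects every $j\notin\Omega$. It accepts every $j$ with $\|x_j\|>3b\sqrt{\bar\tau}$.

Fix $\eta>0$. By (2), the expected number of $j\in\Omega$ with $\|x_j\|\le3b\sqrt{\bar\tau}$ is bounded. By independence, the expected number that also have $\|\zeta_j\|>\eta b$ tends to zero. Outside an event of probability $o(1)$, CTP therefore succeeds whenever
$$\min_{j\in\Omega}\|x_j\|>(1+2\eta)b\sqrt{\bar\tau}.$$
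Since $\bar\tau k^{2/r}\log n\to a$, (2) shows that the probability of this event tends to $P_r((1+2\eta)^2a)$. Letting $\eta\to0$ completes the proof. ∎

## Appendix D: Lemmas and their proofs

**Lemma D.1.** Let $1\le q\le k$. For each $(k-q)$-set $I$, let $\nu_I$ be a probability law, possibly depending on $\Phi$. Put
$$\mathcal L=\sum_{I\subseteq\Omega,\ |I|=k-q}\frac{d\nu_I}{dp_\Omega}(Y),$$
where each density is that of the absolutely continuous part. For every decoder and every $A>0$,
$$\mathbb P_s\le\mathbb P(\mathcal L<A)+\frac1A\binom n{k-q}\Big/\binom nk.$$

*Proof.* Condition on $\Phi$. The events $\{\hat\Omega=S\}$ are disjoint, so
$$\mathbb E\big[\mathcal L\,\mathbf 1\{\hat\Omega=\Omega\}\big]\le\binom nk^{-1}\sum_I\sum_{S\supseteq I}\nu_I(\hat\Omega=S)\le\binom n{k-q}\Big/\binom nk.$$
Apply Markov's inequality. ∎

In the next two lemmas, $\lambda=\lambda(\tau)$, $R=R(\tau)$, $L=L_d$ and $M_T=M_T(\lambda)$. For nonempty $D\subseteq[n]$, define
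$$G_D=\Phi_D^\top M_{\Omega\setminus D}^{-1}\Phi_D,\qquad N_D=\Phi_D^\top M_{\Omega\setminus D}^{-1}(Y-\Phi_DX^D).$$

**Lemma D.2.** There is $c_0>0$ with the following property. Let $\Phi$ be Gaussian, $\tau>0$, $\tau\ge\tau_*$, $1\le d\le n/2$ and $dL\le c_0R$. With probability at least $1-4e^{-dL}$, we have $\operatorname{tr}M_\Omega^{-1}\le2/\tau$, and every $D$ with $1\le|D|\le2d$ satisfies
$$\|G_D^{-1}-\tau I\|\le\delta\tau,\qquad\|G_D^{-1}N_D\|_F^2\le C\tau dL,\qquad\|X^D\|_F^2\le CdL.$$
Here $\delta=C\sqrt{dL/R}\le1/4$.

*Proof.* We use the following form of [24, Lemma 1]. If $\xi$ is a standard Gaussian vector and $B\succeq0$, then each one-sided deviation of $\xi^\top B\xi$ from $\operatorname{tr}B$ exceeds $2\|B\|_F\sqrt u+2\|B\|u$ with probability at most $e^{-u}$.

Condition on $\Omega$. Put $t_D=\operatorname{tr}M_{\Omega\setminus D}^{-1}$ and $t=t_\emptyset$. For any $D$, the matrix $M_{\Omega\setminus D}^{-1}-M_\Omega^{-1}$ is positive semidefinite, has rank at most $|D|$, and has norm at most $1/\lambda$. Hence
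$$0\le t_D-t\le|D|/\lambda.\tag{15}$$

The matrix $\Phi_D$ is independent of $B=M_{\Omega\setminus D}^{-1}$. Also, $\|B\|\le1/\lambda$ and $\|B\|_F^2\le t_D/\lambda$. Apply the deviation bound with $u=8dL$ and $\xi=\Phi_Dy$, where $y$ ranges over a $1/4$-net of the unit sphere.

There are at most $e^{2dL}$ sets $D$, and each net has at most $9^{2d}\le e^{5dL}$ points. Using (15), with probability at least $1-2e^{-dL}$ all $D$ satisfy
$$\|\tau G_D-\tau tI\|\le\varepsilon_0:=C\Big(\sqrt{\tau t\,dL/R}+dL/R\Big).\tag{16}$$

Next, take the trace of $M_\Omega^{-1}M_\Omega$ and use the Sherman–Morrison formula:
$$m=\lambda t+\sum_{i\in\Omega}\frac{G_{\{i\}}}{1+G_{\{i\}}}.$$
The right side increases in $t$ and in each $G_{\{i\}}$. By the definition of $\lambda(\tau)$, it equals $m$ when all these numbers are replaced by $1/\tau$. Thus $1/\tau$ lies between their minimum and maximum, and (16) gives $|\tau t-1|\le\varepsilon_0$.

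For small $c_0$ this forces $\tau t\le2$, and then $\|\tau G_D-I\|\le C\sqrt{dL/R}$. Inverting gives the first claim.

Given $(\Phi,\Omega)$, the columns of $Y-\Phi_DX^D$ are independent centered Gaussian vectors. Their covariance is $M_{\Omega\setminus D}(\sigma^2)\preceq M_{\Omega\setminus D}$, by (1). The columns of $G_D^{-1/2}N_D$ therefore have covariance at most $I$.

It follows that $\|G_D^{-1/2}N_D\|_F^2$ and $\|X^D\|_F^2$ are each stochastically dominated by $\chi^2_{r|D|}$. The deviation bound with $u=3dL$ and a union bound make both at most $CdL$ for all $D$, except with probability $2e^{-dL}$. Since $\|G_D^{-1}\|\le2\tau$, the other claims follow. ∎

**Lemma D.3.** Suppose that the conclusions of Lemma D.2 hold and that $\tau\le1$. Let $T\triangle\Omega\subseteq D$ and $1\le|D|\le2d$. Put $U=X^D+G_D^{-1}N_D$, with rows $U_j$. There are numbers $c_j\in[1-2\delta,1+2\delta]$ such that
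$$\sum_{j\in D}\|c_jz_j(T,\tau)-U_j\|^2\le C\delta^2\big(\|X^{\Omega\setminus T}\|_F^2+\tau dL\big).$$

*Proof.* Let $\Pi$ be the diagonal matrix on $D$ that indicates $T\cap D$. Since $T\setminus D=\Omega\setminus D$,
$$M_T=M_{\Omega\setminus D}+\Phi_D\Pi\Phi_D^\top.$$
Multiplying on the left by $\Phi_D^\top M_{\Omega\setminus D}^{-1}$ and on the right by $M_T^{-1}$ gives
$$\Phi_D^\top M_T^{-1}=KG_D^{-1}\Phi_D^\top M_{\Omega\setminus D}^{-1},\qquad K=(G_D^{-1}+\Pi)^{-1}.$$
Consequently,
$$z_j(T,\tau)=(KU)_j/K_{jj}\qquad(j\in D).\tag{17}$$

Write $K^{-1}=\Delta+E$, where $\Delta=\tau I+\Pi$ is diagonal and $\|E\|\le\delta\tau$. Then
$$\Delta K=I-EK,\qquad K=(I+\Delta^{-1}E)^{-1}\Delta^{-1},\qquad\|\Delta^{-1}E\|\le\delta.$$
Hence $\|EK\|\le2\delta$ and $\|EKU\|_F\le2\delta\|\tau\Delta^{-1}U\|_F$.

Set $c_j=\Delta_{jj}K_{jj}=1-(EK)_{jj}$. By (17), $c_jz_j(T,\tau)-U_j=-(EKU)_j$. The diagonal entries of $\tau\Delta^{-1}$ equal $1$ on $D\setminus T$ and are at most $\tau$ on $D\cap T$. Therefore
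$$\|\tau\Delta^{-1}U\|_F\le\|X^{\Omega\setminus T}\|_F+\tau\|X^D\|_F+\|G_D^{-1}N_D\|_F.$$
Lemma D.2 bounds the last two terms by $C\sqrt{\tau dL}$. ∎

**Lemma D.4.** Let $r\ge3$, $d\ge1$ and $\theta=\theta_d$. Suppose that at most $d/100$ indices $j\in\Omega$ have $\|x_j\|^2\le9\theta$. Let $z_1,\dots,z_n$ be row vectors such that, for every $B$ with $|B|\le d$, some $c_j\in[1/2,3/2]$ satisfy
$$\sum_{j\in B}\|c_jz_j-x_j\|^2\le d\theta/100.$$
Then $T'=\{j:\|z_j\|^2>\theta\}$ is $(d/2)$-accurate in the sense of Appendix C.

*Proof.* Take $B\subseteq T'\triangle\Omega$ with $|B|\le d$, and put $e_j=\|c_jz_j-x_j\|$. If $j\in B\setminus\Omega$, then $e_j^2>\theta/4$. If $j\in B\cap\Omega$ and $\|x_j\|>3\sqrt\theta$, then $e_j\ge\|x_j\|/2$, so again $e_j^2>\theta/4$. Thus
$$|B|\le d/100+4d/100=d/20.$$
Since $\lfloor d\rfloor>d/20$, the whole set $T'\triangle\Omega$ has size at most $d/20$. Taking $B$ to be this set gives
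$$\|X^{\Omega\setminus T'}\|_F^2\le\frac{9d\theta}{100}+\frac{4d\theta}{100}\le\frac{d\theta}4\le\frac d2\,\theta_{d/2}.\qquad∎$$

## Appendix E: Propositions on the first stage

We use the state evolution theorem for matrix-valued AMP [25], [26, Theorem 1], in the following special case.

> Let $\Phi$ be Gaussian, $n/m\to\gamma\in(0,\infty)$ and $\sigma^2/m\to0$. Suppose that the empirical law of the rows of $X$ converges in quadratic Wasserstein distance to that of a row vector $x$. Run (3) with smooth Lipschitz maps $f_{v_t}$. Define $\Xi_0=\gamma\,\mathbb E[x^\top x]$ and $\Xi_{t+1}=\gamma\,\mathbb E[e_t^\top e_t]$, where $e_t=f_{v_t}(x+\xi_t)-x$ and $\xi_t\sim N(0,\Xi_t)$ is independent of $x$. If these matrices are nonsingular, then $\|X^{(t)}-X\|_F^2/m\to\operatorname{tr}\Xi_t$ in probability for every fixed $t$.

**Proposition E.1.** Under the hypotheses of Theorem VII.1, $\|X^{(t)}-X\|_F^2/k\to rv_t$ in probability for every fixed $t$. Moreover, $v_t\to0$.

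*Proof.* We have $\sigma^2/m\le\tau_*\to0$ and $\gamma=1+\kappa$. The limiting row $x$ is $N(0,I_r)$ with probability $1/\gamma$, and zero otherwise. Hence $\Xi_0=I_r$.

Let $u=x+\xi$ with $\xi\sim N(0,vI_r)$, and let $\pi=\mathbb P(x\ne0\mid u)$. Then $f_v(u)=\pi u/(1+v)=\mathbb E[x\mid u]$, which is smooth and Lipschitz. Its mean squared error is
$$\mathbb E\left[\frac{\pi rv}{1+v}+\frac{\pi(1-\pi)\|u\|^2}{(1+v)^2}\right].$$
Weighting by $\gamma\pi$ amounts to conditioning on $x\ne0$. Under that conditioning, $\|u\|^2=(1+v)\chi_r^2$. Use the identity $\mathbb E[\chi_r^2F(\chi_r^2)]=r\,\mathbb EF(\chi_{r+2}^2)$. It shows that $\gamma/r$ times the error equals $(v+\mathcal E(v))/(1+v)$.

Rotational symmetry now gives $\Xi_t=v_tI_r$ by induction. Admissibility says that the continuous map $v\mapsto(v+\mathcal E(v))/(1+v)$ lies strictly below the identity on $(0,1]$. Thus $v_t\downarrow0$. ∎

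*Proof of Proposition IV.3.* For $y>0$ and $0<\vartheta<1$,
$$(1+y)^{-1}\le\vartheta^\vartheta(1-\vartheta)^{1-\vartheta}y^{-\vartheta}.$$
Put $s=1/v\ge1$. The Laplace transform of $\chi^2_{r+2}$ gives
$$\frac{\mathcal E(v)}{v^2}\le\vartheta^\vartheta(1-\vartheta)^{1-\vartheta}\kappa^\vartheta\,\frac{s^2(1+s)^{\vartheta r/2}}{(1+\vartheta s)^{r/2+1}}.\tag{18}$$

For (a), take $\vartheta=1/3$. For $s\ge1$,
$$\frac{s^2(1+s)^{1/2}}{(1+s/3)^{5/2}}\le3^{5/2},\qquad\frac{1+s}{(1+s/3)^3}\le\frac{27}{32}.$$
The cube of the right side of (18) is therefore at most $562\,\kappa\,(27/32)^{(r-3)/2}$. This is less than one under (a), because $\frac12\log(32/27)>1/12$.

For (b), take $\vartheta=1/2$. The right side of (18) decreases in $r$, so it is at most $16s^2(1+s)^2/(2+s)^5$. Finally,
$$(2+s)^5-16s^2(1+s)^2=s^3(s-2)(s-4)+64s^2+80s+32>0,$$
since the first term on the right is at least $-4s^2$. ∎
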